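# Short proofs of higher-order optimality conditions for strict local minima

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiménez and Novo (2008) gave necessary conditions and sufficient conditions for a strict local minimizer of order $k$ under a set constraint and a Hadamard differentiable cone constraint. We give a shorter, self-contained proof of all seven of their theorems under the original hypotheses. In particular, the cone has nonempty interior for necessity, and the space of variables is finite dimensional for sufficiency. The two necessary conditions follow from one direct estimate, without interior tangent cones. The five sufficient conditions are special cases of one test, applied to the sum of the Lagrangian and the indicator function of the constraint set.

**Keywords** Strict local minimizer · Studniarski derivatives · Cone constraints · Lagrangian function

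Let $X$ be a real normed space, $M\subset X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x_0\in M$. For an integer $k\ge1$, one calls $x_0$ a strict local minimizer of order $k$, and writes $x_0\in\mathrm{Strl}(k,f,M)$, when some $\alpha>0$ and some neighborhood $U$ of $x_0$ satisfy

$$f(x)>f(x_0)+\alpha\|x-x_0\|^k\qquad\forall x\in M\cap U\setminus\{x_0\}.\tag{1}$$

Sufficient conditions for the orders one and two are found in Hestenes (1975). Studniarski (1986) characterized (1) for every $k$, in finite dimensions, by means of higher-order directional derivatives, and Ward (1994) continued this study for nonlinear programs. For vector problems see Luu (2008) and Rahmo and Studniarski (2012).

Jiménez and Novo (2008), cited below as JN, treated the constraints $g(x)\in-K$, $x\in Q$. They proved two necessary conditions (Theorems 2.1 and 2.2) and five sufficient ones (Theorems 3.1, 3.2 and 3.4–3.6). Their proofs contain five sequential arguments by contradiction and import three results: Studniarski's characterization, an inclusion between tangent cones (Jiménez and Novo 2003a, Lemma 4.2), and a formula for the interior tangent cone to a convex set (Jiménez and Novo 2003b, Proposition 2.3(ii)).

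Later proofs of Studniarski's characterization, with refinements, are due to Ivanov (2015, Theorem 5.1) and Kruger et al. (2021, Propositions 2.8 and 3.14). These results concern a single extended-real-valued function. To reach the theorems of JN from them, one must still pass from the feasible set to the derivative of $g$ and to the multipliers.

Since JN do not single out one main theorem, we prove all seven. We use one direct estimate and one sequential argument, and import none of the results above. There are two simplifications. For necessity, we compare $g(x_0+tu)$ with $(1-\lambda t)g(x_0)$ instead of $g(x_0)$, for a suitable $\lambda\ge0$. The difference quotient then converges to an interior point of $-K$, which gives feasibility at once. For sufficiency, we keep the multiplier and the indicator function of $Q$ in the same function, so that the five conditions become cases of a single one.

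The other ingredients are known. Dividing the growth inequality by $t^k$ is the usual proof of necessity without constraints, as in Ivanov (2015). Normalizing a sequence that violates (1), and using the Lagrangian as a minorant of $f$ on the feasible set, are classical devices (Hestenes 1975) that JN also use. For order two, Benko and Mehlitz (2023) systematically derive sufficient conditions from lower estimates of a single derivative.

## 1 Notations and preliminaries

We consider the problem

$$\operatorname{Min} f(x)\quad\text{subject to}\quad g(x)\in-K,\quad x\in Q.$$

Here $g$ maps $X$ into a real normed space $Y$, the convex cone $K\subset Y$ need not be closed or pointed, and $Q\subset X$ is arbitrary. Put $G=g^{-1}(-K)$, and fix an integer $k\ge1$ and a point $x_0\in G\cap Q$ at which $f$ is finite. As in JN, the standing assumption is that the Hadamard derivative

$$dg(x_0,v)=\lim_{(t,u)\to(0^+,v)}\frac{g(x_0+tu)-g(x_0)}{t}$$

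exists for every $v\in X$. It need not be linear in $v$.

We write $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$. The indicator function $I_Q$ equals $0$ on $Q$ and $+\infty$ elsewhere.

**Definition 1.1** The contingent cone $T(Q,x_0)$ consists of those $v\in X$ for which there are $t_n\to0^+$ and $v_n\to v$ with $x_0+t_nv_n\in Q$.

**Definition 1.2** For $\varphi:X\to\mathbb R\cup\{+\infty\}$ finite at $x_0$, the lower Studniarski derivative is

$$\underline d^k\varphi(x_0,v)=\liminf_{(t,u)\to(0^+,v)}\frac{\varphi(x_0+tu)-\varphi(x_0)}{t^k}.$$

The upper derivative $\bar d^k\varphi(x_0,v)$ is the corresponding upper limit. We abbreviate $\underline d^1$ to $\underline d$ and put

$$\underline d_r^2\varphi(x_0,v)=\liminf_{(t,u)\to(0^+,v)}\frac{\varphi(x_0+tu)-\varphi(x_0)-t\,\underline d\varphi(x_0,u)}{t^2/2}.$$

Any convention for $\infty-\infty$ may be used in the last quotient.

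The optimality conditions involve the following sets of directions:

$$\begin{aligned}
C_0(G,x_0)&=\{v: dg(x_0,v)\in\operatorname{int}\operatorname{cone}(-K-g(x_0))\},\\
C(G,x_0)&=\{v: dg(x_0,v)\in\operatorname{cl}\operatorname{cone}(-K-g(x_0))\},\\
D&=\{v\in C(G,x_0)\cap T(Q,x_0):\underline df(x_0,v)\le0\}.
\end{aligned}$$

With $Y^*$ the topological dual of $Y$, the multipliers and the Lagrangian are given by

$$\Lambda=\{\mu\in Y^*:\langle\mu,y\rangle\ge0\ \ \forall y\in K,\ \ \langle\mu,g(x_0)\rangle=0\},\qquad L_\mu(x)=f(x)+\langle\mu,g(x)\rangle.$$

## 2 Necessary conditions

The following statement contains Theorems 2.1 and 2.2 of JN. Both $X$ and $Y$ may be infinite dimensional.

**Theorem 2.1** *Suppose that $\operatorname{int}K\ne\emptyset$ and $x_0\in\mathrm{Strl}(k,f,G\cap Q)$, with constant $\alpha$ in (1). Then*

$$\bar d^kf(x_0,v)\ \ge\ \underline d^k(f+I_Q)(x_0,v)\ \ge\ \alpha\|v\|^k>0\qquad\forall v\in C_0(G,x_0)\cap T(Q,x_0)\setminus\{0\}.$$

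*Proof* Since $v\in C_0(G,x_0)$, a sufficiently small $e\in\operatorname{int}K$ satisfies $dg(x_0,v)+e=\lambda(-c-g(x_0))$ for some $\lambda\ge0$ and $c\in K$. Hence, as $(t,u)\to(0^+,v)$,

$$\frac{g(x_0+tu)-(1-\lambda t)g(x_0)}{t}\ \longrightarrow\ dg(x_0,v)+\lambda g(x_0)=-(e+\lambda c)\in-\operatorname{int}K.\tag{2}$$

For all small $t>0$ and all $u$ near $v$, this quotient lies in $-K$, and also $\lambda t<1$ and $x_0+tu\in U$. Thus

$$g(x_0+tu)\in(1-\lambda t)g(x_0)-K\subset-K.$$

So $x_0+tu\in G\cap U$, and (1) gives

$$(f+I_Q)(x_0+tu)-f(x_0)\ge\alpha t^k\|u\|^k,$$

the left side being $+\infty$ if $x_0+tu\notin Q$. Dividing by $t^k$ and taking the lower limit proves the second inequality.

The first inequality holds because the difference quotients of $f$ and $f+I_Q$ coincide along the sequence $(t_n,v_n)$ of Definition 1.1. □

**Remark 2.2** Formula (2) replaces both the imported formula for the interior tangent cone to $-K$ and its transfer through $g$ in JN. The inclusion at the end of (2) is of a familiar kind: it is a directional condition of Mangasarian–Fromovitz type, as in the form taken by Robinson's constraint qualification for sets with interior points (see Bonnans and Shapiro 2000).

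## 3 Sufficient conditions

In this section $X$ is finite dimensional, $Y$ is any normed space, and $\operatorname{int}K$ may be empty. We prove one condition and then deduce the five of JN.

**Theorem 3.1** *Let $\dim X<\infty$. If for each $v\in D\setminus\{0\}$ there is $\mu\in\Lambda$ with*

$$\underline d^k(L_\mu+I_Q)(x_0,v)>0,\tag{3}$$

*then $x_0\in\mathrm{Strl}(k,f,G\cap Q)$.*

*Proof* Otherwise there are points $x_n\in G\cap Q$ with

$$0<t_n:=\|x_n-x_0\|<1/n,\qquad f(x_n)-f(x_0)\le t_n^k/n.$$

Pass to a subsequence along which $(x_n-x_0)/t_n$ converges to a unit vector $v$. The three relations

$$x_n\in Q,\qquad\frac{g(x_n)-g(x_0)}{t_n}\in\operatorname{cone}(-K-g(x_0)),\qquad\frac{f(x_n)-f(x_0)}{t_n}\le\frac1n$$

give $v\in D$ in the limit. But for every $\mu\in\Lambda$,

$$(L_\mu+I_Q)(x_n)-(L_\mu+I_Q)(x_0)=f(x_n)-f(x_0)+\langle\mu,g(x_n)\rangle\le t_n^k/n.$$

Hence $\underline d^k(L_\mu+I_Q)(x_0,v)\le0$, contrary to (3). □

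Cases (i)–(v) below give Theorems 3.1, 3.2, 3.4, 3.5 and 3.6 of JN, in that order.

**Corollary 3.2** *Let $\dim X<\infty$. Then $x_0\in\mathrm{Strl}(k,f,G\cap Q)$ in each of the following cases.*

(i) *$k>1$, and $\underline d^k(f+I_Q)(x_0,v)>0$ for each $v\in D\setminus\{0\}$.*

(ii) *$k=1$, and $\underline d(f+I_Q)(x_0,v)>0$ for each $v\in C(G,x_0)\cap T(Q,x_0)\setminus\{0\}$.*

(iii) *$k=1$, and for each $v\in C(G,x_0)\cap T(Q,x_0)\setminus\{0\}$ one has $\underline df(x_0,v)\ne0$ and there is $\mu\in\Lambda$ with $\underline dL_\mu(x_0,v)\ge0$.*

(iv) *$k>1$, and for each $v\in D\setminus\{0\}$ there is $\mu\in\Lambda$ with $\underline d^kL_\mu(x_0,v)>0$.*

(v) *$k=2$, $Q$ is convex, and for each $v\in D\setminus\{0\}$ there is $\mu\in\Lambda$ with $\underline dL_\mu(x_0,\cdot)\ge0$ on $T(Q,x_0)$ and $\underline d_r^2L_\mu(x_0,v)>0$.*

*Proof* We check the hypothesis of Theorem 3.1. In (i) and (ii) take $\mu=0$. In (iv) use $I_Q\ge0$.

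Let $v$ and $\mu$ be as in (iii). The functional $\mu$ is nonpositive on $-K-g(x_0)$, hence on the closed cone this set generates, which contains $dg(x_0,v)$. Since $dg(x_0,v)$ is a limit,

$$\underline df(x_0,v)=\underline dL_\mu(x_0,v)-\langle\mu,dg(x_0,v)\rangle\ge0.$$

The left side is nonzero, so it is positive. Thus $D\setminus\{0\}$ is empty and there is nothing to check.

Let $v$ and $\mu$ be as in (v). For all $t>0$ and $u\in X$,

$$(L_\mu+I_Q)(x_0+tu)-L_\mu(x_0)\ \ge\ L_\mu(x_0+tu)-L_\mu(x_0)-t\,\underline dL_\mu(x_0,u).$$

Indeed, this is trivial if the left side is $+\infty$. Otherwise $L_\mu(x_0+tu)$ is finite and $Q$ contains the segment $[x_0,x_0+tu]$, so that $u\in T(Q,x_0)$ and $\underline dL_\mu(x_0,u)\ge0$. Dividing by $t^2$ and taking lower limits gives $\underline d^2(L_\mu+I_Q)(x_0,v)\ge\frac12\underline d_r^2L_\mu(x_0,v)>0$. □

**Remark 3.3** If $f$ and $g$ are twice Fréchet differentiable at $x_0$, Taylor's formula gives $\underline dL_\mu(x_0,u)=\nabla L_\mu(x_0)u$ and $\underline d_r^2L_\mu(x_0,v)=\nabla^2L_\mu(x_0)(v,v)$. Case (v) then becomes Corollary 3.7 of JN.

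For $k=2$, Theorem 3.1 can apply when no case of Corollary 3.2 does.

**Example 3.4** Take $X=\mathbb R^3$, $Y=\mathbb R$, $K=\mathbb R_+$, $x_0=0$ and

$$f(x)=x_2+x_3-3x_1^2,\qquad g(x)=2x_1^2-x_2,\qquad Q=\{x:x_3\ge2x_1^2\}.$$

Then $\Lambda=\mathbb R_+$ and $L_\mu(x)=(1-\mu)x_2+x_3+(2\mu-3)x_1^2$. The set $D$ is defined by $v_2\ge0$, $v_3\ge0$ and $v_2+v_3\le0$, so it is the first coordinate axis. On $Q$ we have $L_1(x)=x_3-x_1^2\ge x_1^2$. Hence $\underline d^2(L_1+I_Q)(x_0,v)\ge v_1^2$, and Theorem 3.1 shows that $x_0\in\mathrm{Strl}(2,f,G\cap Q)$.

The three cases of Corollary 3.2 that allow $k=2$ all fail at $v=(1,0,0)$:

- Case (i) fails because $(t,0,2t^2)\in Q$ and $f(t,0,2t^2)=-t^2$.
- Case (iv) fails because the points $(t,0,-t^{3/2})$ give $\underline d^2L_\mu(x_0,v)=-\infty$ for every $\mu$.
- Case (v) fails because its first order condition forces $\mu=1$, and $\underline d_r^2L_1(x_0,v)=-2$.

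## Conclusions

For a Hadamard differentiable constraint map, the seven theorems of JN reduce to two short arguments. When $K$ has interior points, the shifted quotient (2) yields both necessary conditions. When $X$ is finite dimensional, one use of the compactness of the unit sphere, applied with the function $L_\mu+I_Q$, yields all five sufficient conditions. Neither argument needs a calculus of tangent cones or an earlier characterization of strict minimizers.
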